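# A Finite-Intersection Proof of Fan's Theorem on Linear Relations

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The *asymptotic cone* $C_K$ of a non-empty closed convex set $K$ in a separated topological vector space consists of the vectors $v$ such that

$$a+tv\in K\quad\text{for all }t\ge 0.$$

Here $a$ is a point of $K$, whose choice does not affect $C_K$. Under a condition on $C_K$, Fan [4, Theorem 2] gave a dual criterion for the solvability of $y_0-Ax\in K$, $f_0(x)\le\alpha$, where $K$ is locally compact and the linear map $A$ has closed range. All the other theorems of [4] follow from this one. Its proof depends on a theorem of Dieudonné [2]:

*In a separated topological vector space, the difference of two non-empty closed convex sets is closed, provided that one of them is locally compact and their asymptotic cones share only the origin.*

Fan applies this theorem in a product space, invokes the bipolar theorem for the resulting closed set, and computes its polar. Dieudonné's theorem has since been generalized [1], [6], [7]. The shortest complete route to Fan's theorem previously known to us keeps Fan's reduction and proves closedness by asymptotic compactness, in the manner of [1]. One rescales a net into a compact set, extracts a subnet, and argues in two cases according to the limit of the scale factors. For the general relation between Farkas-type theorems and closedness, see [3].

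The purpose of this note is to prove Fan's theorem directly, with no closedness theorem, product space, bipolar theorem or nets. Each dual inequality cuts out a closed slice of $K$. We show that any finitely many slices meet, and that some finite intersection of slices is compact. A point common to all the slices then solves the problem. Besides elementary topology, we use only two facts:

- A closed subspace of a locally convex space is the common kernel of the continuous linear forms vanishing on it.
- Two disjoint non-empty convex sets in $R^n$ can be separated by a hyperplane.

The ingredients have classical sources. Separation from an orthant is the argument of Fan, Glicksberg and Hoffman [5]. The closest model for the whole proof is Rockafellar's treatment of infinite systems in $R^n$ with no common direction of recession [8], [9, §21]. Finding asymptotic directions by means of a compact neighborhood is an old device, which also underlies [2]. Our contribution is to apply these ideas to the slices, for which a finite covering and the connectedness of convex sets suffice.

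Section 2 contains the proof. Section 3 recovers the duality theorems of [4]. All the numbered theorems are Fan's, and so are the reductions to Theorem 2, which are included for completeness.

Throughout, $E$ and $F$ are real, separated, locally convex spaces with duals $E'$ and $F'$. The map $A:E\to F$ is continuous and linear, and ${}^tAg=g\circ A$. Cones have vertex $0$. The polar of $K\subset F$ is

$$K^0=\{g\in F':g(y)\le1\text{ for all }y\in K\}.$$

## 2. Solvability Theorems

We begin with the case of a single relation.

**THEOREM 1.** *Assume that $A(E)$ is closed, and that $K\subset F$ is closed, convex and locally compact, meets $A(E)$, and satisfies $A(E)\cap C_K=\{0\}$. Given $y_0\in F$, the relation*

$$y_0-Ax\in K \tag{1}$$

*has a solution $x\in E$ exactly when*

$$g(y_0)\le1\quad\text{for all }g\in K^0\text{ with }{}^tAg=0. \tag{2}$$

*Remark 1.* A plane example shows what a proof must exclude. Let $A(E)$ be the $\xi$-axis, $K=\{(\xi,\eta):\eta\ge e^{-\xi}-1\}$ and $y_0=(0,-1)$. Then (2) holds and (1) has no solution. The slices $K\cap\{\eta\le-1+\varepsilon\}$, $\varepsilon>0$, are non-empty and nested, but they escape in the direction $(1,0)\in A(E)\cap C_K$.

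Theorem 1 is obtained by putting $f_0=0$ and $\alpha=0$ in the main theorem, which follows.

**THEOREM 2.** *Assume that $A(E)$ is closed, that $K\subset F$ is closed, convex and locally compact, and that $f_0={}^tAg_0$ for some $g_0\in F'$. Assume also that*

$$Ax_0\in K\ \text{ and }\ f_0(x_0)\ge0\quad\text{for some }x_0\in E, \tag{3}$$

$$Ax=0\quad\text{whenever }Ax\in C_K\text{ and }f_0(x)\ge0. \tag{4}$$

*Given $y_0\in F$ and $\alpha\in R$, the system*

$$y_0-Ax\in K,\qquad f_0(x)\le\alpha \tag{5}$$

*has a solution $x\in E$ exactly when*

$$g(y_0)-\beta\alpha\le1\quad\text{for all }g\in K^0,\ \beta\ge0\text{ with }{}^tAg=\beta f_0. \tag{6}$$

*Proof.* If $x$ solves (5) and $g,\beta$ are as in (6), then $g(y_0)-\beta\alpha\le g(y_0-Ax)\le1$.

Conversely, assume (6). Let $G$ be the convex cone of pairs $(g,\beta)$ with $g\in F'$, $\beta\ge0$ and ${}^tAg=\beta f_0$. For $z\in F$ and $\gamma\in R$,

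$$g(z)\le\beta\gamma\ \text{ for all }(g,\beta)\in G\quad\Longrightarrow\quad z=Ax\ \text{ for some }x\text{ with }f_0(x)\le\gamma. \tag{7}$$

Indeed, the pairs $(\pm g,0)$ with ${}^tAg=0$ place $z$ in the closed subspace $A(E)$, and the pair $(g_0,1)$ gives the inequality.

Let $H$ be the convex cone of affine functions

$$h(y)=g(y_0-y)-\beta\alpha,\qquad (g,\beta)\in G,$$

and consider the closed convex *slices* $K_h=\{y\in K:h(y)\le1\}$. If $y$ lies in every slice, then $h(y)\le0$ for all $h\in H$, because $H$ is a cone. Then (7), with $z=y_0-y$ and $\gamma=\alpha$, gives a solution of (5). By the finite intersection property of compact sets, it is therefore enough to prove (i) and (ii) below. Put $a=Ax_0\in K$.

(i) *Any finitely many slices have a common point.*

Suppose that $K_{h_1},\dots,K_{h_n}$ have none. Then the convex image of $K$ under $(h_1,\dots,h_n)$ misses the orthant $(-\infty,1)^n$. Separation gives $\lambda_i\ge0$ with sum $1$ such that $h=\sum\lambda_ih_i\ge1$ on $K$. Let $(g,\beta)\in G$ define $h$, and put $c=g(y_0)-\beta\alpha$. Then $g\le c-1$ on $K$, and in particular $c-1\ge g(a)=\beta f_0(x_0)\ge0$. Dividing $(g,\beta)$ by $c-\tfrac12$ produces a pair that violates (6).

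(ii) *Some finite intersection of slices is compact.*

First, each half-line $\{a+tv:t\ge0\}$ with $v\ne0$ leaves some slice containing $a$. Suppose that one does not. Then $v\in C_K$, since $K$ is itself a slice. Every $h\in H$ has a positive multiple whose slice contains $a$, so $h(a+tv)=h(a)-tg(v)$ is bounded above for $t\ge0$. Thus $g(v)\ge0$ for all $(g,\beta)\in G$. By (7) with $z=-v$ and $\gamma=0$, we can write $v=Ax$ with $f_0(x)\ge0$. This contradicts (4).

Now let $N$ be a compact neighborhood of $a$ in $K$. Its boundary $S$ relative to $K$ is compact and does not contain $a$. By the preceding paragraph, $S$ is covered by the open sets

$$\{u\in F:a+t(u-a)\notin K_h\},\qquad t\ge1,\quad a\in K_h.$$

These sets increase with $t$, by convexity. Hence finitely many functions $h_1,\dots,h_n$ and a single $t$ suffice. Put $X=K_{h_1}\cap\dots\cap K_{h_n}$. The closed convex set $a+t^{-1}(X-a)$ lies in $K$, contains $a$, and misses $S$. Being connected, it lies in $N$. So it is compact, and therefore $X$ is compact. ∎

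*Remark 2.* The topology of $E$ plays no part, and local convexity of $F$ enters only in (7). Theorem 2 thus holds, with the same proof, in any separated topological vector space $F$, provided that $A(E)$ is the common kernel of a family of continuous linear forms. The bipolar theorem is not available in that generality.

*Remark 3.* Condition (6) is a closed condition on $(y_0,\alpha)$. Under the hypotheses of Theorem 2, the pairs $(y_0,\alpha)$ for which (5) is solvable therefore form a closed set. This is the fact that [4] takes from Dieudonné's theorem. Here it is a consequence of the proof.

A constraint on $x$ can be added as follows.

**THEOREM 3.** *Let $P\subset E$ and $Q\subset F$ be closed, convex and locally compact, one of them being a cone. Assume that $0\in A(P)+Q$, and that $0$ is the only $x\in C_P$ with $-Ax\in C_Q$. Given $y_0\in F$, the system*

$$x\in P,\qquad y_0-Ax\in Q \tag{8}$$

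*is solvable exactly when $g(y_0)\le1$ for all $g\in Q^0$ with ${}^tAg\in P^0$.*

*Proof.* Put $Bx=(-x,Ax)$ and $K=P\times Q$, so that (8) reads $(0,y_0)-Bx\in K$. The range $B(E)=\{(u,y):Au+y=0\}$ is closed, and

$$C_K=C_P\times C_Q,\qquad K^0=P^0\times Q^0,\qquad {}^tB(f,g)={}^tAg-f. \tag{9}$$

The middle identity holds because the supremum of a linear form on a cone is $0$ or $+\infty$. The hypotheses say that $B(E)$ meets $K$ and that $B(E)\cap C_K=\{0\}$. Apply Theorem 1. ∎

## 3. Duality for Extremal Problems

Letting $\alpha$ vary in Theorem 2 gives Theorems 4 and 5 of [4].

**THEOREM 4.** *Let $A$, $K$, $f_0$ satisfy the hypotheses of Theorem 2, and let $y_0\in A(E)+K$. Put*

$$\tau=\sup\left\{\frac{g(y_0)-1}{\beta}:g\in K^0,\ \beta>0,\ {}^tAg=\beta f_0\right\}, \tag{10}$$

*where $\sup\varnothing=-\infty$.*

(a) *If no pair $(g,\beta)$ is admissible in* (10), *then $f_0$ is unbounded below on the solutions of* (1).

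(b) *Otherwise $\tau$ is finite and is the least value of $f_0$ on these solutions.*

(c) *If $K$ is a cone, then $\tau=\sup\{g(y_0):g\in K^0,\ {}^tAg=f_0\}$.*

*Proof.* Since (1) has a solution $x_1$, the inequalities in (6) with $\beta=0$ hold automatically: $g(y_0)=g(y_0-Ax_1)\le1$. The remaining ones say that $\alpha\ge\tau$. By Theorem 2, system (5) is solvable precisely for the real numbers $\alpha\ge\tau$. In particular, $\tau\le f_0(x_1)<+\infty$. This gives (a) and (b).

If $K$ is a cone, the admissible pairs are $(\beta g,\beta)$ with $g\in K^0$, ${}^tAg=f_0$ and $\beta>0$. Such a pair contributes $g(y_0)-1/\beta$ to (10). Letting $\beta\to\infty$ gives (c). ∎

The corresponding statement for (8) comprises Theorems 6 and 7 of [4].

**THEOREM 5.** *Let $P\subset E$ and $Q\subset F$ be closed, convex and locally compact, one of them being a cone. Let $f_0\in E'$ and $y_0\in A(P)+Q$. Assume that some $x_0\in-P$ satisfies $Ax_0\in Q$ and $f_0(x_0)\ge0$, and that $0$ is the only $x\in-C_P$ with $Ax\in C_Q$ and $f_0(x)\ge0$. Put*

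$$\tau=\sup\left\{\frac{g(y_0)-1}{\beta}:g\in Q^0,\ \beta>0,\ {}^tAg-\beta f_0\in P^0\right\}. \tag{11}$$

(a) *If no pair $(g,\beta)$ is admissible in* (11), *then $f_0$ is unbounded below on the solutions of* (8).

(b) *Otherwise $\tau$ is finite and is the least value of $f_0$ on these solutions.*

(c) *If $P$ and $Q$ are both cones, then $\tau=\sup\{g(y_0):g\in Q^0,\ {}^tAg-f_0\in P^0\}$.*

*Proof.* Take $B$ and $K$ as in the proof of Theorem 3. Then $f_0={}^tB(-f_0,0)$, and the assumptions give (3) and (4) for $B$ and $K$. Apply Theorem 4 at the point $(0,y_0)$, and use (9) to eliminate $f={}^tAg-\beta f_0$. ∎

## References

1. J.-P. Dedieu, Critères de fermeture pour l'image d'un fermé non convexe par une multiapplication. *C. R. Acad. Sci. Paris Sér. A* **287** (1978), 941–943.
2. J. Dieudonné, Sur la séparation des ensembles convexes. *Math. Ann.* **163** (1966), 1–3.
3. N. Dinh, M. A. Goberna and M. Volle, Primal and dual characterizations for Farkas type lemmas in terms of closedness criteria. arXiv:2503.04226 (2025).
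4. K. Fan, Asymptotic cones and duality of linear relations. *J. Approximation Theory* **2** (1969), 152–159.
5. K. Fan, I. Glicksberg and A. J. Hoffman, Systems of inequalities involving convex functions. *Proc. Amer. Math. Soc.* **8** (1957), 617–622.
6. J. Gwinner, Closed images of convex multivalued mappings in linear topological spaces with applications. *J. Math. Anal. Appl.* **60** (1977), 75–86.
7. N. S. Papageorgiou, On the separation of closed, convex sets. *Comment. Math. Univ. Carolinae* **27** (1986), 221–228.
8. R. T. Rockafellar, Helly's theorem and minima of convex functions. *Duke Math. J.* **32** (1965), 381–397.
9. R. T. Rockafellar, "Convex Analysis." Princeton University Press, Princeton, 1970.
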